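# Rotation versus Fusion for Sliced Wasserstein on the Hypersphere

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stereographic Spherical Sliced Wasserstein (S3W) distance has two refinements. One averages over rotations to restore symmetry, and the other fuses data into the projection directions to improve discrimination. We ask which of them improves control of the true Wasserstein distance on $\mathbb S^d$. Measured by the optimal Hölder exponent, the entire improvement comes from rotation. For quadratic slices and a fixed pole, the optimal exponent for bounding $W_1$ is known to be $2/(d+2)$. We prove that rotation averaging raises it to $2/d$ for $2\le d\le4$, and to
$$\frac{4(d-1)}{2d^2-3d+4}$$
for $d\ge5$. No fusion mechanism raises it further. On the 2-sphere, the averaged sliced distance dominates a constant multiple of $W_1$. More generally, we determine the exponent for all slice orders $2\le p<d$, all power means over rotations, and all orders of the Wasserstein distance, with no regularity assumption on the measures.

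## 1 Introduction

Sliced distances replace one transport problem by many one-dimensional problems, each solved by sorting. When such a distance serves as a training loss, one wants a small loss to force a small Wasserstein distance. The standard measure of this guarantee is the best exponent $\alpha$ in an inequality $W\le C\cdot(\text{sliced distance})^\alpha$.

On a Euclidean ball, these exponents are now known. For transport of order one, Carlier et al. [2025] obtained the sharp exponent $1/d$ for uniform slicing. Bobkov and Götze [2024] obtained $2/(d+2)$ for max-slicing, and Niles-Weed and Shkrob [2026] proved it optimal. Zighem [2026] settled all orders, finding $2/(d+2)$ for both uniform and max-slicing in the quadratic case. On the sphere, Quellmalz et al. [2024] showed that parallel slicing is topologically equivalent to the Wasserstein distance, but not bi-Lipschitz equivalent.

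S3W [Tran et al., 2024] slices the stereographic image of a spherical measure. Because the result depends on the pole, Tran et al. also average it over rotations, obtaining RI-S3W. Zhang et al. [2026] add a network that produces data-dependent directions, obtaining FS3W and RI-FS3W. These papers study metric, topological and statistical properties. To our knowledge, the comparison exponent of the rotation-averaged distances has not been studied. The Euclidean theory does not determine it, because a moving pole both magnifies small regions and bends the slices.

We compute the combined effect of magnification and bending. The paper makes three contributions:

- We determine the optimal exponent of RI-S3W. For $W_1$, it strictly exceeds the optimal Euclidean exponent in every dimension $d\ge2$.
- We show that choosing the best direction at every pole gives the same exponent.
- We prove Lipschitz control of $W_1$ on $\mathbb S^2$, and in higher dimensions when the slice order and the order of the mean both exceed $d/2$.

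## 2 Background

Let $d\ge2$, and let $\sigma$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$. We write $|x-y|$ for chordal distance, $\operatorname{dist}(x,y)$ for geodesic distance, and $B(\omega,r)$ for an open geodesic cap.

**Wasserstein Distance.** For probability measures $\mu,\nu$ and $1\le m<\infty$, $W_m^m(\mu,\nu)$ is the infimum of $\mathbb E\operatorname{dist}(X,Y)^m$ over couplings $(X,Y)$. We use the same notation in Euclidean space.

**Stereographic Slices.** For a pole $N\in\mathbb S^d$ and a unit vector $\theta\perp N$, put
$$\phi_N(x)=\frac{x-\langle N,x\rangle N}{1-\langle N,x\rangle},\qquad \ell_{N,\theta}(x)=\langle\theta,\phi_N(x)\rangle .$$
This omits an immaterial factor 2 from the usual definition. Direct computation gives
$$|\phi_N(x)-\phi_N(y)|=\frac{2|x-y|}{|x-N|\,|y-N|},\tag{1}$$
and, for $0<r<\pi$,
$$\{\ell_{N,\theta}>\cot r\}=B(\omega,r),\qquad \omega=N\cos r+\theta\sin r.\tag{2}$$
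If $(N,\theta)$ is uniform, then $(N,\omega)$ is a uniform pair of points at distance $r$.

**S3W and FS3W.** Let $w(N,\theta)\in[0,\infty]$ be the $W_p$ distance between the images of $\mu$ and $\nu$ under $\ell_{N,\theta}$. We ignore the countably many poles that carry an atom. The S3W distance at the pole $N$ is
$$S3W(N)=\big(\mathbb E_\theta\, w(N,\theta)^p\big)^{1/p}.$$
FS3W replaces $\theta$ inside $w$ by a unit vector computed from $\mu,\nu,\theta$, and it is trained to make the result large. Rotating both measures is equivalent to moving $N$.

**The One-Pole Benchmark.** For measures supported away from a fixed pole, $\phi_N$ is bi-Lipschitz. By [Zighem, 2026, Remark 3.6], when $p\ge2$ the optimal exponent for bounding $W_m$ is then $1/\max\{m,(d+2)/2\}$. This holds for uniform directions and for the best direction.

## 3 Method

We place all useful fusion mechanisms between two distances and show that the two have the same exponent.

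**Definition 1 (Rotation-averaged distances).** *For $1\le p,q<\infty$, let*
$$\mathsf S_{p,q}(\mu,\nu)=\big(\mathbb E_N\,S3W(N)^q\big)^{1/q},\qquad \mathsf F_{p,q}(\mu,\nu)=\Big(\mathbb E_N\sup_\theta w(N,\theta)^q\Big)^{1/q}.$$

RI-S3W as defined by Tran et al. is $\mathsf S_{p,1}$. Averaging the $p$-th powers gives $\mathsf S_{p,p}$. The distance $\mathsf F_{p,q}$ represents ideal fusion, since it bounds the rotation average of FS3W for every mechanism. If a mechanism scores at least as much as the unrefined directions at each pole, its average lies between $\mathsf S_{p,q}$ and $\mathsf F_{p,q}$.

**Definition 2 (Resolution index).** *Let $d\ge3$, $p\ge2$ and $\gamma=(1/q-1/p)_+$. For $\beta\in[0,1]$, put*
$$a(\beta)=\frac dp-1+\beta d\gamma,\qquad b(\beta)=\frac{d+1}2-\frac{\beta d}2+\min\Big\{\beta,\frac12\Big\}.$$
*If $\min\{p,q\}\le d/2$, let $\beta_*$ solve $a(\beta_*)=b(\beta_*)$, and let $s$ be the common value. Otherwise let $s=1$.*

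The solution exists and is unique. Indeed, $b$ decreases strictly from $(d+1)/2$ to $1$, while $a$ is nondecreasing from $d/p-1$ to $d/\min\{p,q\}-1$.

The two functions describe an oscillation of wavelength $h$ confined to a region of diameter $h^\beta$. When $q\le p$, poles near the region detect it with strength $h^{a(\beta)}$. For a suitably hidden oscillation, distant poles detect it only with strength $h^{b(\beta)}$. The hardest case balances the two.

**Proposition 1 (Optimal exponent).** *Let $d\ge3$, $2\le p<d$ and $1\le q,m<\infty$, and put $\alpha_*=1/\max\{m,s\}$.*

*(i) For each $0<\alpha<\alpha_*$ there is $C=C(d,p,q,m,\alpha)$ such that all probability measures on $\mathbb S^d$ satisfy*
$$W_m(\mu,\nu)\le C\,\mathsf S_{p,q}(\mu,\nu)^\alpha .$$
*The value $\alpha=\alpha_*$ is also allowed if $m>s$. If $m<s$, it is allowed when $q\ge p$ or $\beta_*\ge1/2$.*

*(ii) For $\alpha>\alpha_*$, no inequality $W_m\le C\,\mathsf F_{p,q}^{\,\alpha}$ holds for all pairs of measures.*

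Proposition 1 gives unrefined directions, ideal fusion and every mechanism between them the same exponent. Since $s\le(d+1)/2$, this exponent beats the one-pole benchmark whenever $m<(d+2)/2$.

For the quadratic RI-S3W distance, we have $p=2$ and $q=1$. Then $\beta_*=2/d$ for $d=3,4$, and $\beta_*=3/(2d-2)$ for $d\ge4$. Hence
$$s=\frac d2-\frac{(d-4)_+}{4(d-1)}.$$

**Proposition 2 (Lipschitz control).** *Let $p,q\ge1$. If $d=2$, or if $\min\{p,q\}>d/2$, then $W_1\le C\,\mathsf S_{p,q}$. On $\mathbb S^2$, moreover,*
$$c\,W_1\le \mathsf S_{1,1}\le\mathsf F_{1,1}\le C\,W_1\log\frac{e\pi}{W_1}.\tag{3}$$
*For pairs of Dirac masses, the last bound also holds for every $\mathsf F_{p,1}$.*

Proposition 2 shows that RI-S3W and RI-FS3W have optimal exponent one for $W_1$ on the 2-sphere. It also shows that at order one, fusion gains at most a logarithm there. The logarithm in (3) parallels the one in multiscale $L^1$ embeddings of earth mover distance [Indyk and Thaper, 2003]. Table 1 collects the quadratic case, and Supplementary Material Section A contains the proofs.

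| Poles | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| One pole [Zighem, 2026] | $1/2$ | $2/5$ | $1/3$ | $2/(d+2)$ |
| Mean, $q=1$ | $1$ | $2/3$ | $1/2$ | $4(d-1)/(2d^2-3d+4)$ |
| Root mean square, $q=2$ | – | $1$ | $1$ | $2/(d-2)$ |

Table 1: Supremum of the exponents for bounding $W_1$ with $p=2$, with or without fusion. On $\mathbb S^2$, the root mean square is already infinite for two distinct Dirac masses.

## 4 Implementation Details

**Choice of Mean.** Passing from $q=1$ to $q=2$ reuses the same slices and changes only how their values are aggregated. By Table 1, this raises the exponent of the exact average in every dimension $d\ge3$.

**Scope.** The results concern exact averages of the plain stereographic transform, which is the transform in the definition of FS3W. They do not cover finite pools of rotations, truncation near the pole, or the distortion-correcting maps that Tran et al. also propose. They are worst-case statements in fixed dimension, so fusion may still improve constants or help on particular data. We report no experiments.

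## 5 Conclusion

Rotation averaging was introduced for symmetry, but it also strengthens the control that stereographic slicing gives over the Wasserstein distance. We have found the resulting exponent for $2\le p<d$ and shown that adaptive directions leave it unchanged. Two questions remain open: whether the endpoint is attained in the cases not covered above, and what the exponent is for $p<2$ outside the range of Proposition 2.

## Supplementary Material A: Proofs

We write $\mathsf S=\mathsf S_{p,q}(\mu,\nu)$ and $\mathsf F=\mathsf F_{p,q}(\mu,\nu)$. Implicit constants depend only on $d$ and the fixed exponents. A prime on an exponent denotes its Hölder conjugate.

### A.1 Reduction to one scale

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $0<h\le1$, let $P_h$ be the Markov operator with kernel $c_h\chi(\operatorname{dist}(x,y)/h)$, where $c_h\asymp h^{-d}$. Put
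$$A(h)=\|P_h(\mu-\nu)\|_{L^1(\sigma)}\le2.$$
The next lemma and its proof are the spherical version of [Zighem, 2026, Theorem 1.3].

**Lemma 1.** $W_m^m(\mu,\nu)\lesssim\sum_{j\ge0}2^{-jm}A(2^{-j})$.

*Proof.* Fix $J$. For $j=J,J-1,\dots,0$, move the unpaired mass of both measures by $P_{2^{-j}}$ and pair off the common part. Particles paired at step $j$ started within $8\cdot2^{-j}$ of each other.

After step $j$, the unpaired measures are the positive and negative parts of $P_{2^{-j}}\cdots P_{2^{-J}}(\mu-\nu)$. These zonal operators commute and contract $L^1$, so the unpaired mass is at most $A(2^{-j})$. Pair the final remainder arbitrarily. The total cost is $O\big(2^{-Jm}+\sum_{j\le J}2^{-jm}A(2^{-j})\big)$. Let $J\to\infty$. ∎

It follows that, for $k\ne m$,
$$A(h)\lesssim h^{-k}\mathsf S\ \text{ for all }h\quad\Longrightarrow\quad W_m\lesssim\mathsf S^{1/\max\{m,k\}}.\tag{4}$$
For $k<m$, sum the geometric series. For $k>m$, use $A\le2$ once $2^{-jk}<\mathsf S$.

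### A.2 Nearby poles and the proof of Proposition 2

**Lemma 2.** *(a) If $d=2$, then $\sum_j2^{-j}A(2^{-j})\lesssim\mathsf S_{1,1}$.*

*(b) If $q\ge p$, then $A(h)\lesssim h^{1-d/p}\mathsf S$.*

*(c) If $q<p$ and $0<V\le1$, there is a set $E$ with $\sigma(E)\lesssim V$ and*
$$\int_{E^c}|P_h(\mu-\nu)|\,d\sigma\lesssim h^{1-d/p}V^{-(1/q-1/p)}\mathsf S.$$

*Proof.* We have
$$P_h(\mu-\nu)(\omega)=-\frac{c_h}h\int_h^{2h}\chi'(r/h)\,(\mu-\nu)(B(\omega,r))\,dr.$$
Let $\Omega$ be a Borel set and $\Omega^+$ its closed $2h$-neighbourhood. Apply (2) and substitute $t=\cot r$, for which $|dr|\le4h^2|dt|$. This gives
$$\int_\Omega|P_h(\mu-\nu)|\,d\sigma\lesssim h^{1-d}\,\mathbb E_{N,\theta}\Big[\mathbf 1_{\Omega^+}(N)\int_{\cot2h}^{\cot h}|(\mu-\nu)(\ell_{N,\theta}>t)|\,dt\Big].\tag{5}$$
For dyadic $h$, the intervals of integration do not overlap. The integral over all $t\in\mathbb R$ is the $W_1$ distance of the slice. Taking $\Omega=\mathbb S^2$ proves (a).

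Let $(X,Y)$ be an optimal coupling of the slice. The inner integral in (5) is at most
$$\mathbb E\big[|X-Y|\,\mathbf 1_{\max\{X,Y\}>\cot2h}\big]\le w(N,\theta)\,M(N)^{1/p'},\qquad M(N)=(\mu+\nu)(B(N,4h)).$$
By Hölder's inequality, (5) is therefore $O\big(h^{1-d}\,\mathsf S\,\|\mathbf 1_{\Omega^+}M^{1/p'}\|_{q'}\big)$. Also $\int M\,d\sigma\lesssim h^d$. If $q\ge p$, the norm is $O(h^{d/p'})$, which proves (b).

For (c), let $E=\{\omega:(\mu+\nu)(B(\omega,7h))>h^d/V\}$ and $\Omega=E^c$. Markov's inequality gives $\sigma(E)\lesssim V$. On $\Omega^+$ we have $M\le h^d/V$, so the norm is at most a constant times
$$(h^d/V)^{1/p'-1/q'}h^{d/q'}=h^{d/p'}V^{-(1/q-1/p)}.\qquad∎$$

**Proof of Proposition 2.** The distance $\mathsf S_{p,q}$ is nondecreasing in $p$ and $q$. For $d=2$, the bound $W_1\lesssim\mathsf S$ follows from Lemmas 1 and 2(a). In general, Lemma 2(b) with both exponents equal to $\min\{p,q\}$ gives
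$$A(h)\lesssim h^{1-d/\min\{p,q\}}\mathsf S.\tag{6}$$
If $\min\{p,q\}>d/2$, then (4) applies with $k<1=m$.

On $\mathbb S^2$, integrating (1) gives
$$\mathbb E_N|\phi_N(x)-\phi_N(y)|\lesssim t\log(e\pi/t),\qquad t=\operatorname{dist}(x,y).$$
This proves the assertion about Dirac masses. For the last bound in (3), push an optimal $W_1$ coupling through each $\phi_N$ and apply Jensen's inequality to the concave function $t\log(e\pi/t)$. ∎

### A.3 Test functions of small support

It remains to treat the set $E$, where the measures are concentrated. Let $H^{k,\rho}$ be the Bessel potential space of order $k$ over $L^\rho$, and let $H^k=H^{k,2}$.

**Lemma 3.** *Let $d\ge3$, $p\ge2$, $h^d\le V\le1$ and $\sigma(E)\lesssim V$. Let $\psi=P_hf$ with $f$ real and $|f|\le\mathbf 1_E$. Then*
$$\Big|\int\psi\,d(\mu-\nu)\Big|\lesssim h^{-(d+2)/2}V^{1/2}\,\mathsf S.\tag{7}$$
*For every finite $\rho>2d/(d-2)$, we also have*
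$$\Big|\int\psi\,d(\mu-\nu)\Big|\lesssim h^{-(d+1)/2}V^{1/\rho}\sqrt{\log(2/h)}\;\mathsf S.\tag{8}$$

Estimate (7) is the Euclidean Fourier argument [Bobkov and Götze, 2024; Zighem, 2026] applied at one pole. Estimate (8) uses the motion of the pole and is the main new step.

Both proofs use
$$\|\psi\|_{H^{k,\rho}}\lesssim h^{-k}V^{1/\rho}\qquad(k\ge0,\ 1<\rho<\infty).\tag{9}$$
For integer $k$, this follows by differentiating the kernel and applying Schur's test. Interpolation gives the other values.

*Proof of (7).* By a partition of unity, it suffices to treat a function that satisfies (9) and is supported in a cap of radius $\pi/4$. The opposite hemisphere contains a pole $N$ with $S3W(N)\le2\mathsf S$. The function $\Psi=\psi\circ\phi_N^{-1}$ satisfies the Euclidean form of (9), uniformly in such $N$.

Use Fourier inversion in polar coordinates, the fact that $t\mapsto e^{i\tau t}$ is $\tau$-Lipschitz, and Cauchy–Schwarz:
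$$\begin{aligned}\Big|\int\psi\,d(\mu-\nu)\Big|&\lesssim\mathbb E_\theta\Big[w(N,\theta)\int_0^\infty|\widehat\Psi(\tau\theta)|\,\tau^d\,d\tau\Big]\\&\lesssim\mathsf S\Big(h^{-1}\int|\widehat\Psi(\xi)|^2|\xi|^{d+1}(1+h|\xi|)^2\,d\xi\Big)^{1/2}.\end{aligned}$$
Now apply (9) with $\rho=2$. ∎

*Proof of (8).* We use two classical Funk–Hecke computations [Beckner, 1993]. On harmonics of degree $k\ge1$, the kernel $\log|x-y|$ has eigenvalue $-c_d/(k(k+1)\cdots(k+d-1))$. On harmonics of degree $k\ge0$, the kernel $|x-y|^{-1}$ has eigenvalue comparable to $(1+k)^{1-d}$.

Put $\kappa=(d-1)/2$ and $K=h^{-d-1}V^{2/\rho}\ge1$.

**Step 1: a slice representation at every pole.** By the first computation,
$$\psi(x)=\text{const}+\int\log|x-y|\,\eta(y)\,d\sigma(y),\qquad\int\eta\,d\sigma=0.$$
Here $\eta$ is obtained from $\psi$ by a polynomial of degree $d$ in $(-\Delta+\kappa^2)^{1/2}$. By (9) and Sobolev embedding,
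$$\|\eta\|_{H^{-\kappa,\rho}}^2\lesssim K,\qquad\|\eta\|_{C^2}\lesssim h^{-d-3}.\tag{10}$$

Define
$$g_{N,\theta}(t)=\int\log|t-\ell_{N,\theta}(y)|\,\eta(y)\,d\sigma(y).$$
The density of $(\phi_N)_\#(\eta\sigma)$ and its first two derivatives are $O(\|\eta\|_{C^2}(1+|v|)^{-2d})$. Hence its slice density and the first two derivatives of that density are $O(\|\eta\|_{C^2}(1+|t|)^{-d-1})$. The slice density has mean zero, so $g=g_{N,\theta}$ is bounded. Up to a constant factor, $g'$ is the Hilbert transform of the slice density. Sobolev embedding on $\mathbb R$ then gives $\|g''\|_\infty\lesssim h^{-d-3}$.

We have $\mathbb E_\theta\log|\langle\theta,v\rangle|=\log|v|+\text{const}$. Together with (1) and $\int\eta\,d\sigma=0$, this gives
$$\mathbb E_\theta\,g_{N,\theta}(\ell_{N,\theta}(x))=\psi(x)+\text{const}(N)\qquad(x\ne N).$$
Let $g^*(t)=\sup_{u\ne t}|g(u)-g(t)|/|u-t|$. Optimal couplings of the slices and Cauchy–Schwarz yield
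$$\Big|\int\psi\,d(\mu-\nu)\Big|\le S3W(N)\,Q(N)^{1/2},\qquad Q(N)=\int\mathbb E_\theta\, g_{N,\theta}^*(\ell_{N,\theta}(x))^2\,d\mu(x).$$
By Markov's inequality, some pole satisfies both $S3W(N)\le3\mathsf S$ and $Q(N)\le3\,\mathbb EQ$. It therefore suffices to prove, for every $x$,
$$\mathbb E_{N,\theta}\,g^*_{N,\theta}(\ell_{N,\theta}(x))^2\lesssim K\log(2/h).\tag{11}$$

**Step 2: a majorant that depends only on the cap.** For real $e\in L^2(\mathbb R)$, let
$$\mathcal Ce(t)=\lim_{\varepsilon\downarrow0}\int\frac{e(u)\,du}{t+i\varepsilon-u}.$$
The limit exists almost everywhere, its real part is the principal value integral, and $\|\mathcal Ce\|_2^2=2\pi^2\|e\|_2^2$. For a smooth real function $Z$ on the sphere, let
$$G_Z(\omega,r)=\lim_{\varepsilon\downarrow0}\int\frac{Z(y)\,d\sigma(y)}{\cos r-\langle\omega,y\rangle+i\varepsilon}.$$

This limit exists, and it is unchanged if $\varepsilon$ is multiplied by $\sin r\,(1-\langle N,y\rangle)$. To see this, call either denominator $D_\varepsilon$. Near $\partial B(\omega,r)$, choose a vector field $X$ with $X\langle\omega,\cdot\rangle\ne0$, write $1/D_\varepsilon=X(\log D_\varepsilon)/XD_\varepsilon$, and integrate by parts. For the two denominators, $\log D_\varepsilon$ has the same $L^1$ limit and $XD_\varepsilon$ has the same smooth limit.

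With $\omega$ as in (2), we have
$$\cot r-\ell_{N,\theta}(y)=\frac{\cos r-\langle\omega,y\rangle}{\sin r\,(1-\langle N,y\rangle)}.$$
Let $e$ be the density of the image of $Z\sigma/(1-\langle N,\cdot\rangle)$ under $\ell_{N,\theta}$. In the chart $\phi_N$, this measure has density $O((1+|v|)^{2-2d})$, so $e\in L^1\cap L^2$ because $d\ge3$. The preceding identity gives
$$\mathcal Ce(\cot r)=\sin r\;G_Z(\omega,r).\tag{12}$$

Put $\eta_0=\eta$, $\eta_i(y)=y_i\eta(y)$ for $1\le i\le d+1$, and $\Gamma^2=\sum_{i=0}^{d+1}|G_{\eta_i}|^2$. Apply (12) to $Z=\eta_0-\sum_{i\ge1}N_i\eta_i$, for which $g'_{N,\theta}=\operatorname{Re}\mathcal Ce$. Under the substitution $t=\cot r$, we obtain
$$|g'_{N,\theta}(t)|^2\,|dt|\le2\,\Gamma(\omega,r)^2\,|dr|.\tag{13}$$

**Step 3: caps whose boundary passes through a point.** Define
$$T(x)=\int_0^\pi\mathbb E\big[\Gamma(\omega,r)^2\mid\operatorname{dist}(\omega,x)=r\big]\,dr.$$
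We claim that $T(x)\lesssim K$.

Apply (12) again, now with $x$ as the pole and $Z=\eta_i$. Write $\zeta_i=2\eta_i\sigma/|\cdot-x|^2$, and let $e_{i,\theta}$ be its slice density. Then $T(x)=2\pi^2\sum_i\mathbb E_\theta\|e_{i,\theta}\|_2^2$. The Fourier transform of $|\xi|^{1-d}$ is a multiple of $|v|^{-1}$, so the Fourier slice theorem and (1) give
$$\mathbb E_\theta\|e_{i,\theta}\|_2^2=c\iint\frac{d\zeta_i(y)\,d\zeta_i(y')}{|\phi_x(y)-\phi_x(y')|}=c'\iint\frac{(u_x\eta_i)(y)\,(u_x\eta_i)(y')}{|y-y'|}\,d\sigma\,d\sigma,$$
where $u_x=1/|\cdot-x|$. By the second Funk–Hecke computation,
$$T(x)\lesssim\sum_i\|u_x\eta_i\|^2_{H^{-\kappa}}.$$

The Kato–Ponce inequality [Grafakos and Oh, 2014], applied in charts, states that
$$\|u_x\varphi\|_{H^{\kappa,\rho'}}\lesssim\|u_x\|_{L^{\rho_1}}\|\varphi\|_{H^\kappa}+\|u_x\|_{H^{\kappa,\rho_2}}\|\varphi\|_{L^{2d}},\qquad\frac1{\rho'}=\frac1{\rho_1}+\frac12=\frac1{\rho_2}+\frac1{2d}.$$
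Our assumption on $\rho$ gives $2<\rho_1<d$ and $1<\rho_2<d/(\kappa+1)$. Both norms of $u_x$ are therefore finite, and they do not depend on $x$. Moreover, $H^\kappa\subset L^{2d}$.

Thus multiplication by $u_x$ maps $H^\kappa$ to $H^{\kappa,\rho'}$. By duality, it maps $H^{-\kappa,\rho}$ to $H^{-\kappa}$. The claim follows from (10).

**Step 4: caps whose boundary passes near a point.** Fix $x$. For $0<\delta\le\pi$, let
$$U(\delta)=\int_0^\pi\mathbb E_\omega\big[\Gamma(\omega,r)^2\,\mathbf 1_{|\operatorname{dist}(\omega,x)-r|\le\delta}\big]\,dr.$$
When the indicator equals one, a fraction $\gtrsim\delta^{d-1}$ of $\partial B(\omega,r)$ lies in $B(x,2\delta)$. By Fubini's theorem and Step 3,
$$\delta^{d-1}U(\delta)\lesssim\int_{B(x,2\delta)}T\,d\sigma\lesssim\delta^dK.$$
Hence $U(\delta)\lesssim\delta K$.

**Step 5: the maximal slope.** Put $t_0=\ell_{N,\theta}(x)=\cot r_0$, and choose $J$ with $2^{-J}\asymp h^{d+3}$. Splitting $|u-t_0|$ dyadically and using Cauchy–Schwarz gives
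$$g^*(t_0)^2\lesssim\int_{\mathbb R}|g'|^2+\sum_{k=0}^J2^k\int_{|t-t_0|\le2^{-k}}|g'|^2+4^{-J}\|g''\|_\infty^2.$$
If $|\cot r-t_0|\le2^{-k}$, then $|r-r_0|\le2^{-k}$. The centre $\omega$ moves at unit speed in $r$, and it is at distance $r_0$ from $x$ when $r=r_0$. So $|\operatorname{dist}(\omega,x)-r|\le2^{1-k}$.

By (13) and Step 4, the left side of (11) is at most a constant times
$$U(\pi)+\sum_{k=0}^J2^kU(2^{1-k})+1\lesssim K\log(2/h).\qquad∎$$

### A.4 Proof of Proposition 1(i)

If $\min\{p,q\}>d/2$, use (6) and (4). Assume from now on that $\min\{p,q\}\le d/2$. If $q\ge p$, Lemma 2(b) gives $A(h)\lesssim h^{-s}\mathsf S$.

If $q<p$, take $V=h^{\beta_*d}$ in Lemma 2(c). The contribution of $E^c$ to $A(h)$ is $O(h^{-a(\beta_*)}\mathsf S)$. The contribution of $E$ equals $\int\psi\,d(\mu-\nu)$, where
$$\psi=P_h\big(\mathbf 1_E\operatorname{sign}P_h(\mu-\nu)\big).$$
If $\beta_*\ge1/2$, estimate (7) bounds it by $O(h^{-b(\beta_*)}\mathsf S)$. If $\beta_*<1/2$, use (8) with $\rho$ close to $2d/(d-2)$. This gives $O(h^{-b(\beta_*)-\varepsilon}\mathsf S)$ for any $\varepsilon>0$.

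Thus $A(h)\lesssim h^{-s-\varepsilon}\mathsf S$ in all cases, and $\varepsilon=0$ is allowed when $q\ge p$ or $\beta_*\ge1/2$. Every assertion of (i) now follows from (4). ∎

### A.5 Proof of Proposition 1(ii)

Both examples below have bounded densities and satisfy $\nu\ge\mu/2$. Consider a slice in which the image of $\mu$ has density $D(t)$ and the two distribution functions differ by $\Delta(t)$. The Benamou–Brenier formula, applied to the linear interpolation of the two images, gives
$$W_p^p\le2^{p-1}\int_{\{\Delta\ne0\}}|\Delta(t)|^p\,D(t)^{1-p}\,dt.\tag{14}$$

#### The exponent is at most $1/m$

Zighem [2026] hides a small displaced mass inside the positive density of every slice. We use the same principle with a gap that no round sphere can follow.

Let $\Sigma=\{x\in\mathbb S^d:x_1^2+x_2^2=1/2\}$. This connected analytic hypersurface is not a round sphere, so it meets each cap boundary in a null set. Choose a smooth mean-zero function $f$ with nonzero integral on each side of $\Sigma$, supported at distance greater than $3r_0>0$ from $\Sigma$.

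By compactness, some closed neighbourhood $O$ of $\Sigma$, of width less than $r_0$, covers at most half of every $\partial B(\omega,r)$ with $r_0\le r\le\pi-r_0$. Let $\mu$ be uniform on $O^c$, and let $\nu=\mu+\varepsilon f\sigma$ for small $\varepsilon>0$. Mass of order $\varepsilon$ must cross $O$, so $W_m\gtrsim\varepsilon^{1/m}$.

Suppose that $\Delta(\cot r)\ne0$ in some slice. Either $r\in[r_0,\pi-r_0]$, or the smaller side of $\partial B(\omega,r)$ meets the support of $f$, in which case the boundary misses $O$. So at least half of the boundary lies outside $O$.

Since $|\nabla\ell_{N,\theta}(y)|=2/|y-N|^2$, the coarea formula gives $D(t)\gtrsim(1+|t|)^{-d-1}$ for these $t$. Also $|\Delta(t)|\lesssim\varepsilon(1+|t|)^{-d}$. By (14) and $p<d$,
$$w(N,\theta)^p\lesssim\varepsilon^p\int(1+|t|)^{p-d-1}\,dt\lesssim\varepsilon^p.$$
Hence $\mathsf F\lesssim\varepsilon$, which forces $\alpha\le1/m$.

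#### The exponent is at most $1/s$

We may assume $s>1$. We combine an oscillation that is constant along rays with a background concentrated at their common origin, as in the Euclidean examples of Zighem [2026]. Here the cancellation must also survive curved slices, and the size of the configuration must be tuned.

Let $n$ be a large integer. The symbols $\lessapprox$ and $\gtrapprox$ hide powers of $\log n$.

**Construction.** Choose a real spherical harmonic $Y$ of degree $n$ on $\mathbb S^{d-1}$ with $\|Y\|_\infty=1$ and $\|Y\|_2\gtrsim(\log n)^{-1/2}$. A normalized Gaussian harmonic has this property with positive probability, by Bernstein's inequality and a union bound over a $c/n$-net.

Fix a nonzero smooth function $\chi_0\ge0$ supported in $(1,2)$. On $\mathbb R^d$, put
$$f(z)=\chi_0(|z|)\,|z|^{1-d}\,Y(z/|z|),\qquad\mu_0=\frac{c_n\mathbf 1_{|z|\le4}\,dz}{(|z|+1/n)^d},\qquad\nu_0=\mu_0+\varepsilon_nf\,dz.$$
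Here $c_n\asymp1/\log n$ normalizes $\mu_0$, and $\varepsilon_n\asymp1/\log n$ is small enough that $\nu_0\ge\mu_0/2$. By Bernstein's inequality, $f/n$ is $O(1)$-Lipschitz. Testing against it gives $W_1(\mu_0,\nu_0)\gtrapprox1/n$.

**Cancellation.** For a unit vector $e$, the Funk–Hecke formula gives
$$\int_{\langle e,\xi\rangle>\tau}Y(\xi)\,d\xi=Y(e)\Lambda(\tau).$$
The function $\Lambda$ vanishes outside $(-1,1)$. Inside this interval, with $\lambda=(d-3)/2$,
$$\Lambda(\tau)=\frac{c}{P_n^{(\lambda,\lambda)}(1)}\int_\tau^1P_n^{(\lambda,\lambda)}(t)\,(1-t^2)^\lambda\,dt.$$
For $\lambda\ge0$, Jacobi polynomials satisfy $P_n^{(\lambda,\lambda)}(1)\asymp n^\lambda$ and
$$\frac{d}{dt}\Big[(1-t^2)^{\lambda+1}P_{n-1}^{(\lambda+1,\lambda+1)}\Big]=-2n(1-t^2)^\lambda P_n^{(\lambda,\lambda)},\qquad(\sin\vartheta)^{\lambda+1/2}\big|P_n^{(\lambda,\lambda)}(\cos\vartheta)\big|\lesssim n^{-1/2}.$$
These are Rodrigues' formula and [Szegő, 1975, Theorem 7.32.2]. Using the first identity once and twice, we obtain
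$$|\Lambda(\cos\vartheta)|\lesssim n^{-d/2}(\sin\vartheta)^{(d-2)/2},\qquad\sup_\tau\Big|\int_{-\infty}^\tau\Lambda\Big|\lesssim n^{-d/2-1}.\tag{15}$$

In polar coordinates, the integral of $f$ over $\{k|z|^2+\langle e,z\rangle>\tau\}$ is
$$I=Y(e)\int_1^2\chi_0(r)\,\Lambda(\Phi(r))\,dr,\qquad\Phi(r)=\tau/r-kr.$$
We claim that
$$|I|\lesssim\frac{n^{-d/2}}{(1+n|\tau|)^{1/2}}\ \text{ always},\qquad|I|\lesssim\frac{n^{-d/2}}{1+n|\tau|}\ \text{ if }|\tau|\ge8|k|.\tag{16}$$

The bound $|I|\lesssim n^{-d/2}$ is immediate from (15). Since $\Phi'$ is monotone, integration by parts shows that an interval on which $|\Phi'|\ge L$ contributes $O(n^{-d/2-1}/L)$. If $|\tau|\ge8|k|$, we can take $L=|\tau|/8$ on all of $[1,2]$. In general, take $L=(|\tau|/n)^{1/2}$. Because $|\Phi''|\ge|\tau|/4$, the interval on which $|\Phi'|<L$ has length $O((n|\tau|)^{-1/2})$. This proves (16).

For $u\in\mathbb R^d$, let $\mathcal M(u)$ be the supremum over $\theta$ of the $W_p$ distance between the images of $\mu_0$ and $\nu_0$ under
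$$z\mapsto\frac{\langle\theta,z-u\rangle}{|z-u|^2}.$$
Fix a large constant $C_0$.

**Nearby poles, $|u|\le C_0$.** The level set at height $t$ is a sphere through $u$ of radius $1/(2|t|)$. Put $\bar t=1+|t|$. If $\Delta(t)\ne0$, this sphere meets $\{1\le|z|\le2\}$. It then has a piece of area $\gtrsim\bar t^{\,1-d}$ inside $\{|z|\le3\}$ on which $|z-u|\gtrsim1/\bar t$. The slicing map has gradient of norm $|z-u|^{-2}$, so the coarea formula gives $D(t)\gtrapprox\bar t^{\,-d-1}$.

We also have
$$|\Delta(t)|\lesssim\min\{\bar t^{\,-d},(n\bar t)^{-d/2}\}.$$
The first bound is a volume estimate. For $|t|\le2$, the second follows from (16); a ball centred at the origin contributes zero. For $|t|>2$, the ball occupies an interval of radii of length $O(1/\bar t)$. At each radius in $[1,2]$, it cuts out a cap of angle $O(1/\bar t)$, and (15) gives the bound.

By (14) and $2\le p<d$,
$$\mathcal M(u)^p\lessapprox n^{-dp/2}\int_1^nt^{dp/2+p-d-1}\,dt+\int_n^\infty t^{p-d-1}\,dt\lesssim n^{p-d}.\tag{17}$$

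**Distant poles, $|u|>C_0$.** Put $v=u/|u|^2$ and $\delta=1/|u|$. Subtract from the slicing map its value at $0$ and multiply by $|u|^2$. The result is
$$\tilde\ell(z)=\frac{\langle e,z\rangle+\langle\theta,v\rangle|z|^2}{1-2\langle v,z\rangle+\delta^2|z|^2},\qquad e=\theta-2\langle\theta,u\rangle v,\quad|e|=1.$$
On $\{|z|\le4\}$, this function is $O(\delta)$-close to $\langle e,z\rangle$ in $C^1$. So only $|t|\le3$ matters in (14).

For these $t$, the level set $\{\tilde\ell=t\}$ has a piece of area $\gtrsim(|t|+1/n)^{d-1}$ inside $\{|z|\le4\}$ on which $|z|\lesssim|t|+1/n$. Hence $D(t)\gtrapprox(|t|+1/n)^{-1}$. Moreover,
$$\{\tilde\ell>t\}=\big\{(\langle\theta,v\rangle-t\delta^2)|z|^2+\langle e+2tv,z\rangle>t\big\}.$$
After normalization, (16) applies with $|k|\le2\delta$ and $|\tau|\asymp|t|$. Use its first bound for $|t|\le C\delta$ and its second bound elsewhere. Then (14) gives
$$|u|^{2p}\mathcal M(u)^p\lessapprox n^{-dp/2}\Big[n^{-p/2}\int_0^{C\delta}(t+1/n)^{p/2-1}dt+n^{-p}\int_0^3\frac{dt}{t+1/n}\Big].$$
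Therefore
$$\mathcal M(u)\lessapprox|u|^{-2}\,n^{-(d+1)/2}\,(1/|u|+1/n)^{1/2}.\tag{18}$$

**Transfer to the sphere.** Take $\beta=\beta_*$ if $q<p$, and $\beta=0$ otherwise. Since $s>1$, we have $\beta<1$. Put $h=n^{-1/(1-\beta)}$ and $R=h^\beta$, so that $n=R/h$.

Fix a pole $N_0$, and let $\mu,\nu$ be the images of $\mu_0,\nu_0$ under $z\mapsto\phi_{N_0}^{-1}(Rz)$. The chart is bi-Lipschitz on bounded sets, so
$$W_m(\mu,\nu)\ge W_1(\mu,\nu)\gtrapprox R/n=h.$$

Consider the pole $N=\phi_{N_0}^{-1}(Ru)$. By (1), in the coordinate $z$ the map $\phi_N$ produces the same pairwise distances as
$$z\mapsto\frac{1+R^2|u|^2}{R}\cdot\frac{z-u}{|z-u|^2}.$$
The two maps therefore differ by an isometry, and
$$\sup_\theta w(N,\theta)=\frac{1+R^2|u|^2}{R}\,\mathcal M(u).$$

Poles with $|u|\le C_0$ have measure $O(R^d)$. By (17), their contribution to $\mathsf F$ is
$$\lessapprox R^{d/q-1}n^{1-d/p}=h^{a(\beta)}.$$

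For the other poles, put $\varrho=|N+N_0|=2R|u|(1+R^2|u|^2)^{-1/2}\gtrsim R$. By (18), each dyadic shell in $\varrho$ contributes
$$\lessapprox\varrho^{d/q-2}\,R\,n^{-(d+1)/2}\,(R/\varrho+1/n)^{1/2}.$$
There are $O(\log n)$ shells. This expression is convex in $\log\varrho$, so it suffices to check the two ends. At $\varrho\asymp R$, it is of order $R^{d/q-1}n^{-(d+1)/2}\le h^{a(\beta)}$. At $\varrho\asymp1$, it is of order
$$h^{(d+1)/2}R^{-d/2}(R^2+h)^{1/2}\asymp h^{b(\beta)}.$$

Thus $\mathsf F\lessapprox h^{a(\beta)}+h^{b(\beta)}\lesssim h^s$, while $W_m\gtrapprox h$. Letting $n\to\infty$ forces $\alpha\le1/s$. Together with the first example, this proves (ii). ∎
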